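# Vertex partitioning of arbitrary digraphs: pseudo sink sets and higher-order mixing times

Claude

*Autonomous unpublished manuscript*

SUMMARY – *We measure how close a vertex set is to a sink by its retention time, the largest expected time that a random walk needs to leave it. Let $\tau_{k+1}$ be the largest retention time that $k+1$ disjoint sets can all reach. We consider any digraph with positive out-degrees, or more generally any finite Markov chain. We prove that, over a time $O(\tau_{k+1}\log(k+1))$ and from every starting vertex, the walk stays on average close to $k$ fixed vertices, for the Czekanovsky distance between diffused out-neighbourhoods. Its time-averaged law is also close to a mixture of $k$ fixed distributions. Both properties require a time of order at least $\tau_{k+1}$. The logarithm is optimal for the first property, and optimal up to a factor $\log\log k$ for the second. No reversibility or spectral gap is assumed, and the constants are absolute. If moreover $\tau_k/\tau_{k+1}$ exceeds an absolute constant, single linkage on an explicit subset of the vertices returns $k$ pseudo sink sets.*

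KEYWORDS – Hierarchical clustering, Dissimilarity, Partitioning of a digraph, Markov chain, Mixing time, Metastability.

## 1 INTRODUCTION

A pseudo sink set of a digraph is a set of vertices from which little escapes. Ferré and Jouve [4] proposed to detect such sets by computing a Czekanovsky–Dice distance between neighbourhoods and clustering the vertices in a Euclidean embedding. They justified the method on a family $G_{p,q}$ of cliques joined by matchings, and on small perturbations of it. They also observed that their distance does not distinguish a sink from a source. Their work raises a general question: does every digraph carry a metric whose clusters account for its pseudo sink sets? We answer it positively, when escape is measured by the random walk.

Let $G=(V,A)$ have $n$ vertices, each with a non-empty out-neighbourhood $\Gamma^+(x)$. Loops are allowed. The walk $(X_j)$ has transition matrix $P$, where $P(x,y)=1/|\Gamma^+(x)|$ for $y\in\Gamma^+(x)$. Our theorems hold, with the same proofs, for any stochastic matrix $P$. For a non-empty set $S$, let $\theta_S=\min\{j\ge0: X_j\notin S\}$, and put

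$$\tau(S)=\max_x \mathbb E_x\theta_S,\qquad \tau_k=\max_{S_1,\dots,S_k\text{ disjoint}}\ \min_i\tau(S_i).$$

We call $\tau(S)\in[1,\infty]$ the *retention time* of $S$. For dense components, it is of the order of the number of inner arcs divided by the number of outgoing arcs (Proposition 2.2). Throughout, $1\le k<n$ and $H=1+\log(2k)$.

Let $R_T(x,\cdot)$ be the law of the walk started at $x$ and stopped at an independent geometric time of mean $T$. Let $d_T(x,y)$ be the Czekanovsky distance between $R_T(x,\cdot)$ and $R_T(y,\cdot)$, which here equals their total variation distance. The quality of the best clustering around $k$ centres, seen from the worst starting vertex, is

$$W_k(T)=\min_{1\le|Z|\le k}\ \max_x\ \sum_y R_T(x,y)\,d_T(y,Z).$$

Our main result (Theorem 4.6) is that

$$\frac12-\frac{2T}{\tau_{k+1}}\ \le\ W_k(T)\ \le\ 9\sqrt{\frac{\tau_{k+1}H}{T}}.$$

It leads to a characterisation of higher-order mixing. Let $C_N=\frac1N\sum_{j<N}P^j$. The *mixing time of order $k$*, denoted by $N_k$, is the least $N$ for which there are $k$ distributions such that every row of $C_N$ is within total variation distance $1/4$ of their convex hull. It is the time after which the walk remembers essentially only one of $k$ labels. We prove (Theorem 4.9) that

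$$\tfrac12\,\tau_{k+1}\ \le\ N_k\ \le\ 10^5\,\tau_{k+1}H.$$

Thus, up to a logarithm of $k$, the only obstruction to such mixing is a family of $k+1$ disjoint pseudo sink sets. With a second factor $H$, a stopping rule makes the mixture exact (Theorem 4.10).

For $k=1$, these statements are variants of known equivalences between mixing times, forget times and hitting times of large sets. These are due to Aldous, Lovász and Winkler [1], Oliveira [13], and Peres and Sousi [15].

For larger $k$, the closest results we know are the higher-order Cheeger inequalities for undirected graphs [8], [11], whose sharp form is due to Li [9]. Ruotolo and Vadhan [17] treat Eulerian digraphs. These inequalities compare sets with an $L^2$ spectrum. Passing from that spectrum to total variation from the worst start costs, in general, a factor depending on the smallest stationary probability. The directed Cheeger inequality of [7] concerns a single cut, and treats sinks and sources alike. Structure theorems are also known when time scales are well separated: see Peng, Sun and Zanetti [14] for undirected graphs, and Kitaev [5] for a dimension-free factorisation of almost idempotent channels. Our two inequalities need neither symmetry nor such a separation, and they do not depend on $n$.

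The paper proceeds in three stages:

1. we relate retention time to out-degree and describe the metric;
2. we examine the digraphs $G_{p,q}$, and graphs of large girth, which show that a logarithmic loss is unavoidable;
3. we prove the general theorems.

## 2 THE GRAPH EMBEDDING

Measures are row vectors, and a distribution is a non-negative measure of mass 1. We write $\|\mu\|=\sum_y|\mu(y)|$, $\Delta(\mu,\nu)=\frac12\|\mu-\nu\|$ and $L=I-P$. The *leak* of a signed measure $\mu$ is

$$\ell(\mu)=\tfrac12\|\mu L\|=\sum_y(\mu L)^+(y)=\sum_y(\mu L)^-(y).$$

The three expressions agree because the entries of $\mu L$ sum to zero. The leak is a seminorm, and it plays the role of a weighted out-degree. Indeed, let $\mu\ge0$ be supported in $S$, and give each arc $(x,y)$ the weight $\mu(x)P(x,y)$. Then $\ell(\mu)$ is the weight leaving $S$, plus the total surplus received by vertices of $S$.

**PROPOSITION 2.1** *The minimum of $\ell(\mu)$ over the distributions supported in $S$ is $1/\tau(S)$. In particular, if $\mu\ge0$ and $\|\mu\|>t\,\ell(\mu)$, the support of $\mu$ has retention time greater than $t$.*

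*Proof.* If $\tau(S)=\infty$, then $S$ contains a closed class, whose stationary distribution has leak 0. Otherwise, the function $u(x)=\mathbb E_x\theta_S$ satisfies $0\le u\le\tau(S)$, and $Lu=1$ on $S$. Hence $1=\mu Lu\le\ell(\mu)\tau(S)$ for every distribution $\mu$ on $S$.

Conversely, start the walk at a vertex $x$ maximising $u$. Let $g(y)$ be the expected number of visits to $y$ before $\theta_S$. Then $\|g\|=\tau(S)$, and $gL$ is $\delta_x$ minus the exit distribution. So $\ell(g)=1$. ∎

**PROPOSITION 2.2** *Let $S$ have $q$ vertices and $e\ge1$ outgoing arcs. Assume that each vertex of $S$ has at least $3q/4$ out-neighbours in $S$, at least $3q/4$ in-neighbours in $S$, and at most $q$ out-neighbours outside $S$. Then*

$$\frac{q^2}{4e}\le\tau(S)\le\frac{48q^2}{e}.$$

*Proof.* Any two vertices of $S$ are joined by at least $q/2$ walks of length 2 in $S$, and out-degrees are at most $2q$. The walk therefore leaves $S$ within three steps with probability at least $e/(16q^2)$. This gives the upper bound.

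Transition probabilities from $S$ are at most $4/(3q)$. Put $a=16e/(9q^2)$ and start uniformly on $S$. Then $\mathbb P(\theta_S=1)\le a$, and $\mathbb P(\theta_S=j+1)\le a\,\mathbb P(\theta_S>j-1)$ for $j\ge1$. Summing gives $1\le a(1+\tau(S))\le2a\tau(S)$. ∎

For $T>0$, the diffused out-neighbourhoods are the rows of the personalised PageRank matrix

$$R_T=\sum_{j\ge0}\frac{T^j}{(T+1)^{j+1}}P^j=(I+TL)^{-1}.$$

When $T$ is understood, we write $R$ for $R_T$ and $R_x$ for its row $x$. The metric is

$$d_T(x,y)=\frac{\sum_z|R(x,z)-R(y,z)|}{\sum_z\big(R(x,z)+R(y,z)\big)}=\Delta(R_x,R_y).$$

It has three useful features:

- Applied to indicator vectors of out-neighbourhoods, the same quotient gives the index $d_+^2$ of [4]. Distances between diffused neighbourhoods have been used for hierarchical clustering before, for instance in [16].
- The distance $\sqrt{d_T}$ is Euclidean. To see this, send $x$ to the indicator function of $\{(z,u):0\le u\le R(x,z)/2\}$ in $L^2(V\times[0,1])$.
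- It follows the arcs forwards only, so it does not treat sinks and sources symmetrically.

The matrices $L$, $R_T$ and $C_N$ commute, and we have $TLR_T=I-R_T$ and $NLC_N=I-P^N$. Together with $\Delta(\mu P^j,\mu)\le j\,\ell(\mu)$, this gives

$$\ell(\delta_xR_T)\le 1/T,\qquad \Delta(\mu R_T,\mu)\le T\ell(\mu),\qquad \ell(\mu R_T)\le\ell(\mu),\tag{1}$$

$$\ell(\delta_xC_N)\le1/N,\qquad \Delta(\mu C_N,\mu)\le\tfrac{N-1}{2}\,\ell(\mu).\tag{2}$$

For $0<s<T$ and $\alpha=s/T$, we also have the resolvent identity

$$R_T=\alpha R_s+(1-\alpha)R_sR_T,\tag{3}$$

which is checked by multiplying by $(I+sL)(I+TL)$.

Finally, let $\zeta$ be an independent geometric time of mean $T$, and let $\theta$ be an exit time. On the event $\{\theta\le\zeta\}$, and given the path up to $\theta$, the position $X_\zeta$ has law $R_T(X_\theta,\cdot)$. We call this the *restart property*.

## 3 ILLUSTRATIVE EXAMPLES

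### 3.1 The digraphs $G_{p,q}$ and their perturbations

The digraph $G_{p,q}$ consists of $p+1$ complete digraphs with loops, each on $q$ vertices. A perfect matching is directed from each of the first $p$ cliques to the last one. Let $1\le b\le q$, and reverse any set of matching arcs such that at most $b$ of them leave each vertex of the last clique.

Every vertex has $q$ arcs into its own clique and at most $b$ others. Hence each clique has retention time at least $1+q/b$. Among $p+2$ disjoint sets, one contains at most half of every clique, and the walk leaves it with probability at least $1/4$ at each step. Therefore

$$\tau_{p+1}\ge1+q/b,\qquad\tau_{p+2}\le4.$$

When $q/b$ is large, the number of dense components appears as a jump in the sequence $(\tau_k)$, whatever the value of $p$.

### 3.2 Graphs of large girth

In the next examples, the absence of $k+1$ disjoint pseudo sink sets produces clusters only after a delay.

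**PROPOSITION 3.1** *There is an absolute constant $c>0$ such that each of the following holds for infinitely many $k$.*

*(a) Some symmetric digraph has $\tau_{k+1}\le3$ and $W_k(T)\ge0.95$ for all $T\le c\log k$.*

*(b) Some symmetric digraph has $\tau_{k+1}\le3$ and $N_k\ge c\log k/\log\log k$.*

*Proof.* Erdős and Sachs [3] proved that, for $D,g\ge3$, there is a $D$-regular graph of girth at least $g$ with at most $D^g$ vertices. Take $D\ge8$, $g=6r+2$ and $k=\lfloor n/D\rfloor$. Balls of radius $3r$ for the graph distance induce trees. In particular, $k\to\infty$ as $r\to\infty$. Moreover $\log k\le(6r+2)\log D$.

Among $k+1$ disjoint sets, one has fewer than $D$ vertices. From any of its vertices, the walk is in this set two steps later with probability at most $1/D+D/D^2\le1/4$. Hence $\tau_{k+1}\le3$.

(a) Take $D=100$ and $T\le r/100$, and let $y\ne z$. Consider a walk from $y$ with at most $r$ steps. It ends strictly closer to $y$ than to $z$, except possibly when $z$ is within distance $2r$ of $y$ and the walk ends in the branch at $y$ containing $z$. This exception has probability at most $1/D$. Also $\mathbb P(\zeta>r)\le1/100$.

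So the set of vertices strictly closer to $y$ than to $z$ has $R_y$-mass at least $0.98$. Exchanging $y$ and $z$ shows that it has $R_z$-mass at most $0.02$. Thus $d_T(y,z)\ge0.96$. The uniform distribution is stationary, so averaging over the starting vertex gives $W_k(T)\ge0.96(1-k/n)\ge0.95$. Finally, $\log k\le37r$.

(b) Take $D=8r$. Let $b(x)$ be the ball of radius $r$ about $x$, and let $[x,y]$ be the geodesic from $x$ to $y\in b(x)$. We claim that every distribution $\nu$ admits a vertex $v$ such that

$$\nu\{y\in b(x):v\notin[x,y]\}\le1/2\quad\text{for all }x.$$

If every $b(x)$ has mass at most $1/2$, any $v$ will do. Otherwise, the balls of mass greater than $1/2$ all meet one of them, so they lie in a common tree of radius $3r$. Choose $v$ to be a centroid of $\nu$ on this tree, that is, a vertex whose removal leaves components of mass at most $1/2$. For each of these balls, the displayed set is empty or connected, and it avoids $v$. This proves the claim.

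Suppose that $N\le r$, and that each row of $C_N$ is within $1/4$ of a mixture $M_x$ of $\nu_1,\dots,\nu_k$. Let $U$ consist of the vertices given by the claim for these distributions. The measure $\min(\delta_xC_N,M_x)$ is supported in $b(x)$ and has mass at least $3/4$. At most $1/2$ of this mass lies on vertices $y$ with $[x,y]\cap U=\emptyset$.

A walk in a tree covers the geodesic between its ends. Hence, from every $x$, the walk visits $U$ before time $N$ with probability at least $1/4$. From the uniform distribution, however, this probability is at most $Nk/n\le1/8$. This contradiction gives $N_k>r$. We conclude with $\log k\le(6r+2)\log(8r)$. ∎

## 4 THEORETICAL RESULTS FOR ARBITRARY DIGRAPHS

The proof of the main inequality has three steps. First, if there are no $k+1$ disjoint pseudo sink sets, all rows of $R$ lie almost entirely below one measure of mass at most $2k$. Next, an entropy relative to this measure varies in an interval of length $H$, which forces the walk to move slowly for $d_T$. Finally, wherever the walk moves slowly, a small ball is itself a pseudo sink set, so at most $k$ such balls can be disjoint.

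### 4.1 A common envelope for the diffused neighbourhoods

Given non-negative measures $\mu_1,\dots,\mu_m$ with $m\ge2$, the *private part* of $\mu_i$ is $\mu_i'=(\mu_i-\max_{j\ne i}\mu_j)^+$. The private parts have disjoint supports.

**LEMMA 4.1** *We have $\sum_i\ell(\mu_i')\le3\sum_i\ell(\mu_i)$.*

*Proof.* We use one observation repeatedly: if $\rho\ge\rho'$ everywhere and $\rho(y)=\rho'(y)$, then $(\rho L)(y)\le(\rho'L)(y)$.

Put $\Sigma=\sum_i\ell(\mu_i)$, $\rho_1=\max_i\mu_i$ and $\rho_2=\max_{i\ne j}(\mu_i+\mu_j)$. The observation gives $(\rho_aL)(y)\le\sum_i(\mu_iL)^+(y)$ for $a=1,2$, so $\ell(\rho_a)\le\Sigma$. The pointwise second largest value $\beta=\rho_2-\rho_1$ therefore satisfies $\ell(\beta)\le2\Sigma$.

Now $\mu_i'=\max(\mu_i-\beta,0)$. Outside the support of $\mu_i'$ we have $\mu_i'L\le0$, and on that support we have $\mu_i'L\le(\mu_iL)^++(\beta L)^-$. As the supports are disjoint, $\sum_i\ell(\mu_i')\le\Sigma+\ell(\beta)$. ∎

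**LEMMA 4.2** *Let $\tau_{k+1}\le t<\infty$ and $T>0$. There is a measure $\omega\ge0$ with $1\le\|\omega\|\le2k$ such that $\|(R_x-\omega)^+\|\le7t/T$ for every $x$.*

*Proof.* Start with any list of $2k-1$ rows of $R$, repetitions allowed, and let $\omega$ be their pointwise maximum. If some row violates the conclusion, append it to the list. This increases $\|\omega\|$ by more than $7t/T$.

Consider the $2k$ private parts of the new list. By Proposition 2.1, at most $k$ of them satisfy $\|\mu_i'\|>t\,\ell(\mu_i')$. By Lemma 4.1 and (1), the others have total mass at most $6kt/T$. One of them thus has mass at most $6t/T$. Deleting the corresponding row decreases $\|\omega\|$ by exactly that mass.

Each exchange increases $\|\omega\|$ by more than $t/T$. The process therefore stops after at most $2kT/t$ exchanges. ∎

### 4.2 Clustering around $k$ vertices

For $0<s\le T$, define the *dispersion* of a vertex by

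$$\sigma_{s,T}(x)=\sum_yR_s(x,y)\,d_T(x,y).$$

It is the mean $d_T$-displacement of the walk from $x$ over a geometric time of mean $s$. The next lemma bounds displacement by increments of entropy, an idea used for stationary random graphs in [2]. Here the envelope supplies an entropy bound that depends only on $k$.

**LEMMA 4.3** *If $\tau_{k+1}\le t<\infty$ and $0<s<T$, then for every $x$,*

$$(R_T\,\sigma_{s,T})(x)\le\sqrt{\frac{sH}{T-s}}+\frac{7t}{T}.$$

*Proof.* Let $\varphi(u)=u\log u-u$ on $[0,1]$, and $\varphi(u)=-1$ for $u\ge1$. This function is convex and non-positive. With $\omega$ as in Lemma 4.2, set, for a distribution $\mu$,

$$\bar\mu=\min(\mu,\omega),\qquad\Phi(\mu)=\sum_{y:\,\omega(y)>0}\omega(y)\,\varphi\!\left(\frac{\mu(y)}{\omega(y)}\right).$$

Replacing $\mu$ by $\bar\mu$ does not change this sum. With $a=\|\bar\mu\|\le1$, Jensen's inequality then gives

$$0\ge\Phi(\mu)\ge a\log a-a-a\log\|\omega\|\ge-H.$$

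Let $u\ge0$ and $v>0$, and put $\bar u=\min(u,1)$ and $\bar v=\min(v,1)$. We have $\varphi''(w)=1/w$ on $(0,1)$ and $\varphi''(w)=0$ for $w>1$. Hence

$$\varphi(u)-\varphi(v)-\varphi'(v)(u-v)=\int_v^u(u-w)\varphi''(w)\,dw\ge\frac{(\bar u-\bar v)^2}{2(\bar u+\bar v)}.$$

Let $\nu=\sum_ja_j\mu_j$ be a convex combination of distributions. Apply the last inequality at each $y$ with $\omega(y)\nu(y)>0$, taking $u=\mu_j(y)/\omega(y)$ and $v=\nu(y)/\omega(y)$. The other vertices contribute nothing. When we sum with weights $a_j\omega(y)$, the linear terms cancel. Since $\|\bar\mu_j+\bar\nu\|\le2$, the Cauchy–Schwarz inequality yields

$$\sum_ja_j\Phi(\mu_j)-\Phi(\nu)\ge\sum_ja_j\,\Delta(\bar\mu_j,\bar\nu)^2.\tag{4}$$

Write $Q=R_s$, $\alpha=s/T$, $f(x)=\Phi(R_x)$ and $g(x)=\sum_yQ(x,y)\Delta(\bar R_y,\bar R_x)^2$. By (3),

$$R_x=\alpha Q_x+(1-\alpha)\sum_yQ(x,y)R_y.$$

Apply (4) to this combination and use $\Phi(Q_x)\le0$. We obtain

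$$(1-\alpha)g\le(1-\alpha)Qf-f.$$

Multiply on the left by $R$. As $(1-\alpha)RQ=R-\alpha Q$, it follows that

$$(1-\alpha)Rg\le-\alpha Qf\le\alpha H.$$

Lemma 4.2 gives $d_T(x,y)\le\Delta(\bar R_x,\bar R_y)+7t/T$. Hence $\sigma_{s,T}\le\sqrt g+7t/T$, and we conclude with $R\sqrt g\le\sqrt{Rg}$. ∎

**LEMMA 4.4** *Let $0<s<T$ and $r(x)=2\sigma_{s,T}(x)+s/T$. For every $x$, the ball $B(x)=\{y:d_T(x,y)\le r(x)\}$ has retention time at least $(s+1)/2$.*

*Proof.* Put $h=d_T(x,\cdot)$. By (3) and the convexity of the norm, $h\le s/T+R_sh$. Hence $(R_sh)(y)>2\sigma_{s,T}(x)$ for every $y\notin B(x)$.

Start the walk at $x$. Let $\theta$ be its exit time from $B(x)$, and let $\zeta$ be geometric of mean $s$. The restart property gives

$$\sigma_{s,T}(x)=\mathbb E\,h(X_\zeta)\ge\mathbb E\big[\mathbf 1_{\theta\le\zeta}\,(R_sh)(X_\theta)\big].$$

This forces $\mathbb P(\theta\le\zeta)\le1/2$. Each value of $\zeta$ has probability at most $1/(s+1)$, so $1/2\le\mathbb P(\zeta<\theta)\le\mathbb E\theta/(s+1)$. ∎

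The lower bounds come from a rank argument.

**LEMMA 4.5** *Let $K$ and $M$ be stochastic matrices, with $M$ of rank at most $k$. If $\Delta(\mu K,\mu)\le a\,\ell(\mu)$ for every distribution $\mu$, then*

$$\max_x\Delta(K_x,M_x)\ge\frac12-\frac a{\tau_{k+1}}.$$

*Proof.* Choose disjoint sets $S_1,\dots,S_{k+1}$ carrying distributions $\mu_i$ of leak at most $1/\tau_{k+1}$. The square matrix with entries $(\mu_iM)(S_j)$ is non-negative, has row sums at most 1, and has rank at most $k$. If the inequality failed, all its diagonal entries would exceed $1/2$. It would then be strictly diagonally dominant, hence of rank $k+1$. ∎

**THEOREM 4.6** *For every stochastic matrix $P$ of order $n$, every $1\le k<n$ and every $T>0$,*

$$\frac12-\frac{2T}{\tau_{k+1}}\le W_k(T)\le9\sqrt{\frac{\tau_{k+1}H}{T}}.$$

*Proof.* For the upper bound, let $t=\tau_{k+1}$. Since $W_k(T)\le1$, we may assume that $t<\infty$ and $T>81tH$. Take $s=2t$ in Lemma 4.4. Scan the vertices by increasing $r(x)$, and keep $x$ if $B(x)$ is disjoint from the balls already kept. Let $Z$ be the set of vertices kept.

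The balls kept are disjoint and have retention time greater than $t$, so $|Z|\le k$. Every ball $B(y)$ meets a ball $B(z)$ with $z\in Z$ and $r(z)\le r(y)$. Thus $d_T(y,Z)\le2r(y)$. By Lemma 4.3, for every $x$,

$$\sum_yR(x,y)\,d_T(y,Z)\le4\sqrt{\frac{2tH}{T-2t}}+\frac{32t}{T}.$$

As $T>81tH$ and $H>1.69$, the first term is at most $6\sqrt{tH/T}$ and the second is at most $3\sqrt{tH/T}$.

For the lower bound, let $Z$ attain $W_k(T)$, and let $z(y)$ be a vertex of $Z$ nearest to $y$. Define a stochastic matrix $M$ by

$$M_x=\sum_yR(x,y)R_{z(y)},\qquad\text{so that}\qquad\Delta(\delta_xR^2,M_x)\le W_k(T).\tag{5}$$

Its rank is at most $k$. By (1), Lemma 4.5 applies with $K=R^2$ and $a=2T$. ∎

The theorem bounds the tail of the scree-graph.

**Consequence 4.7** *Embed $(V,\sqrt{d_T})$ in a Euclidean space, and weight the vertices by $\mu R_T$, where $\mu$ is any distribution. The inertia outside the first $k-1$ principal axes is at most $9\sqrt{\tau_{k+1}H/T}$.*

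Indeed, $Z$ spans an affine subspace of dimension at most $k-1$, and the squared distance from $y$ to this subspace is at most $d_T(y,Z)$. ∎

The proof is also an algorithm.

**Consequence 4.8** *Given a digraph with positive out-degrees and $k<n$, one can compute in polynomial time $k+1$ disjoint sets of retention time at least $c\,\tau_{k+1}/H$, where $c>0$ is an absolute constant.*

*Proof.* If there are at least $k+1$ terminal strong components, return $k+1$ of them. Otherwise $\tau_{k+1}\le n^{n+1}$, because a set containing no such component is left within $n$ steps with probability at least $n^{-n}$.

For $t=1,2,4,\dots$, take $T=t\lceil1296H\rceil$, and run the exchanges of Lemma 4.2 and the scan of Theorem 4.6. The hypothesis $t\ge\tau_{k+1}$ served only to exclude $k+1$ explicit disjoint sets of retention time greater than $t$, which were either supports of private parts or balls. Each run therefore either finds such sets, or finds a set $Z$ showing that $W_k(T)\le1/4$. In the second case, the lower bound of Theorem 4.6 gives $\tau_{k+1}\le8T$.

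At the first run of the second kind, return the sets from the preceding run, or singletons if $t=1$. Their retention times are at least $t/2$. There are $O(n\log n)$ runs, each with polynomially many operations on rational numbers of polynomial size. ∎

### 4.3 Mixing up to $k$ distributions

**THEOREM 4.9** *For every stochastic matrix $P$ of order $n$ and every $1\le k<n$,*

$$1+\tfrac12\tau_{k+1}\le N_k\le10^5\,\tau_{k+1}H.$$

*Moreover, for every $N$ there are $k$ distributions whose convex hull is within total variation distance $11(\tau_{k+1}H/N)^{1/3}$ of every row of $C_N$.*

*Proof.* The lower bound follows from (2) and Lemma 4.5, with $K=C_N$ and $a=(N-1)/2$.

For the other statements, assume that $\tau_{k+1}<\infty$. Put $u=(\tau_{k+1}H/N)^{1/3}$ and $T=uN$, and take $M$ as in (5). For a row $\mu$ of $C_N$, the distribution $\mu M$ is a mixture of the rows $R_z$ with $z\in Z$. By (1), (2) and Theorem 4.6,

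$$\Delta(\mu,\mu M)\le2T\ell(\mu)+W_k(T)\le2u+9u.$$

This is at most $1/4$ as soon as $N\ge44^3\,\tau_{k+1}H$. ∎

The approximation can be made exact. A *$k$-forgetting rule* consists of distributions $\nu_1,\dots,\nu_k$, a randomised stopping time $\Lambda$, and a label $J\in\{1,\dots,k\}$ announced at time $\Lambda$, such that

$$\mathbb P_x(J=i,\ X_\Lambda=y)=\mathbb P_x(J=i)\,\nu_i(y)\quad\text{for all }x,i,y.$$

When the rule is repeated, the successive labels form a Markov chain with $k$ states. For $k=1$, this is the notion of forgetting studied in [1].

**THEOREM 4.10** *Assume that $\tau_{k+1}<\infty$. There is a $k$-forgetting rule with $\max_x\mathbb E_x\Lambda\le10^9\,\tau_{k+1}H^2$. Every $k$-forgetting rule satisfies $\max_x\mathbb E_x\Lambda\ge\tau_{k+1}/8$.*

*Proof.* Put $T=10^5\tau_{k+1}H$ and $T'=10^3TH$, and write $R=R_T$ and $R'=R_{T'}$. Take $Z$ and $z(\cdot)$ as in (5). Let $\rho(y)=d_T(y,Z)$ and $\sigma=\sigma_{T,T'}$. Theorem 4.6, (1) and Lemma 4.3 give, at every vertex,

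$$R'\rho\le W_k(T)+T/T'\le0.03,\qquad R'\sigma\le0.04.\tag{6}$$

For $z\in Z$ and $v\in V$, let $m_z(v)$ be a median of $R'(w,v)$ when $w$ has law $R_z$. Fix $y$, and let $z=z(y)$. The set $\{w:R'(w,v)\ge m_z(v)\}$ has $R_y$-mass at least $1/2-\rho(y)$. Hence

$$(RR')(y,v)\ge\big(\tfrac12-\rho(y)\big)^+m_z(v)\quad\text{for all }v.\tag{7}$$

A median minimises the mean absolute deviation, so

$$1-\|m_z\|\le\sum_wR(z,w)\|R'_w-m_z\|\le\sum_wR(z,w)\|R'_w-R'_y\|\le2\sigma(y)+2\rho(y).$$

The right side of (7) thus has total mass at least $1/2-\sigma(y)-2\rho(y)$. Let $K=R'RR'$, and let $\nu_z=m_z/\|m_z\|$, omitting any $z$ with $m_z=0$. By (6) and (7), there are coefficients $c_z(x)\ge0$ such that

$$K_x\ge\sum_zc_z(x)\nu_z,\qquad\sum_zc_z(x)\ge1/3.$$

We now use Nummelin's splitting [12]. Run the walk for a block whose duration is the sum of three independent geometric times, of means $T'$, $T$ and $T'$. If the block leads from $x$ to $y$, stop with label $z$ with probability $c_z(x)\nu_z(y)/K(x,y)$. If no label is chosen, begin a new block.

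Given the past, each block stops with probability at least $1/3$. If it stops with label $z$, the final position has law $\nu_z$. The mean total duration is at most $3(2T'+T)\le10^9\tau_{k+1}H^2$.

Conversely, consider a rule with $a=\max_x\mathbb E_x\Lambda<\infty$. Let $M(x,y)=\mathbb P_x(X_\Lambda=y)$, and let $O(x,y)$ be the expected number of visits to $y$ before $\Lambda$. Then $I-M=OL$, so (2) gives $\Delta(\delta_xC_N,M_xC_N)\le a/N$. Each $M_xC_N$ is a mixture of the distributions $\nu_iC_N$. Hence $N_k\le4a+1$, and Theorem 4.9 gives $a\ge\tau_{k+1}/8$. ∎

### 4.4 Aggregation of the pseudo sink sets in a first level

When the sequence $(\tau_k)$ has a jump, the logarithm disappears and single linkage suffices. In this part, $\tau_{k+1}$ is finite and $S_1,\dots,S_k$ are disjoint sets of retention time at least $\tau$. We choose on each $S_i$ a distribution $\mu_i$ with $\ell(\mu_i)\le1/\tau$. One may take $\tau=\tau_k$.

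We use the Knaster–Kuratowski–Mazurkiewicz theorem [6]. It concerns closed sets indexed by the vertices of a simplex. If each face is covered by the sets indexed by its own vertices, then all the sets have a common point.

**PROPOSITION 4.11** *Every distribution $\nu$ is within total variation distance $6\tau_{k+1}\max(\ell(\nu),1/\tau)$ of the convex hull of $\mu_1,\dots,\mu_k$.*

*Proof.* Let $D$ be this distance, and let $\varepsilon=\max(\ell(\nu),1/\tau)$. For $w=(w_0,\dots,w_k)$ in the standard simplex, let $\mu_0',\dots,\mu_k'$ be the private parts of $w_0\nu,w_1\mu_1,\dots,w_k\mu_k$. The $\mu_i$ have disjoint supports. So, for some $\rho$ in their convex hull,

$$\sum_i\|\mu_i'\|=\|w_0\nu-(1-w_0)\rho\|=\big\|\tfrac12(\nu-\rho)+(w_0-\tfrac12)(\nu+\rho)\big\|.$$

This norm is at least $|2w_0-1|$, and also at least $D-|2w_0-1|$. It is therefore at least $D/2$.

The function $F_i(w)=\|\mu_i'\|-\tau_{k+1}\ell(\mu_i')$ is continuous, and it vanishes when $w_i=0$. By Lemma 4.1,

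$$\sum_iF_i(w)\ge\gamma:=D/2-3\tau_{k+1}\varepsilon.$$

If $\gamma>0$, the closed sets $\{F_i\ge\gamma/(k+1)\}$ satisfy the covering condition. At a common point, all $k+1$ private parts have supports of retention time greater than $\tau_{k+1}$. This is impossible, so $\gamma\le0$. ∎

**THEOREM 4.12** *Assume that $1000\,\tau_{k+1}\le T\le\tau/1000$, with $T$ finite. Then the set $U=\{x:\sigma_{T,T}(x)\le1/10\}$ splits into $k$ non-empty classes $U_1,\dots,U_k$ with the following properties.*

1. *We have $d_T\le1/7$ within each class and $d_T\ge7/10$ between classes. Hence single linkage on $U$ completes these $k$ classes before merging any two of them.*
2. *The class $U_i$ contains every $x$ with $R_T(x,S_i)\ge0.97$, and $\mu_i(U_i)\ge1-34T/\tau$.*
3. *Each class has retention time at least $\tau/40$.*

*Proof.* Put $\eta=1/1000$. By (1) and Proposition 4.11, each $R_x$ is within $6\eta$ of a mixture $\sum_ih_i(x)\mu_i$. As the $S_i$ are disjoint,

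$$|d_T(x,y)-\Delta(h(x),h(y))|\le12\eta,\qquad|R(x,S_i)-h_i(x)|\le6\eta.$$

By (1), $(\mu_iR)(S_i)\ge1-T/\tau\ge1-\eta$. Hence $\sum_y\mu_i(y)(1-h_i(y))\le7\eta$. Now $1-h_i(y)$ is the distance from $h(y)$ to the $i$-th vertex of the simplex. The triangle inequality then gives

$$\Big|\sum_y\mu_i(y)\,d_T(x,y)-(1-h_i(x))\Big|\le19\eta.$$

Average with the weights $h_i(x)$, and then replace the mixture by $R_x$. We get

$$\Big|\sigma_{T,T}(x)-\Big(1-\sum_ih_i(x)^2\Big)\Big|\le25\eta.\tag{8}$$

For $x\in U$, this gives $\max_ih_i(x)\ge\sum_ih_i(x)^2\ge7/8$. Define $U_i=\{x\in U:h_i(x)\ge7/8\}$. Distances are at most $1/8+12\eta$ within a class, and at least $3/4-12\eta$ between classes. These are the bounds in (1) of the statement.

If $R(x,S_i)\ge0.97$, then $h_i(x)\ge0.964$. By (8), $\sigma_{T,T}(x)\le0.097$, so $x\in U_i$.

Start the walk from $\mu_i$. Let $\theta=\theta_{U_i}$, let $\zeta$ be geometric of mean $T$, and put $p=\mathbb P(\theta\le\zeta)$. The restart property gives

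$$T/\tau\ge\mathbb P(X_\zeta\notin S_i)\ge0.03\,p.$$

Thus $1-\mu_i(U_i)\le p\le34T/\tau\le0.034$. This proves the second property and shows that $U_i$ is non-empty.

Finally, let $\kappa$ be the law of $X_\theta$ restricted to $\{\theta\le\zeta\}$, and let $\rho$ be the law of $X_\zeta$ restricted to $\{\zeta<\theta\}$. Then $\rho=\mu_iR-\kappa R$ is supported in $U_i$ and has mass $1-p$. The inequalities (1) of part 2 give $\ell(\rho)\le1/\tau+p/T\le35/\tau$. By Proposition 2.1, $\tau(U_i)\ge(1-p)\tau/35\ge\tau/40$. ∎

For the perturbed digraphs of part 3.1, take $k=p+1$, $\tau=1+q/b$ and $T=4000$. Every vertex $x$ of a clique $S_i$ satisfies $R(x,S_i)\ge1-T/\tau$. If $q/b\ge4\cdot10^6$, the theorem therefore recovers the $p+1$ cliques exactly, for every $p$ and every admissible choice of reversed arcs.

## NOTES

1. For sets that are not dense, retention time can differ greatly from the ratio of inner arcs to outgoing arcs. We make no claim about optimising that ratio.
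2. Averaging over time cannot be removed from Theorem 4.9. On a directed cycle, every $P^N$ is a permutation matrix, although $\tau_2\le n$.
3. Proposition 3.1 shows that the factor $H$ in Theorem 4.6 has the right order. We have not determined whether the best factor in Theorem 4.9 is $\log k$, $\log k/\log\log k$ or something between them, nor whether the square in Theorem 4.10 is needed. The numerical constants have not been optimised.
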